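# Online scheduling with preemption at unit speed: which delay penalties have a constant competitive ratio?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which delay penalties can be scheduled online with a constant competitive ratio and no extra speed. Time is discrete, a job's size is known at its release, and all jobs share one positive nondecreasing penalty function $g$. For unweighted jobs on one machine, a constant ratio is possible exactly when $g$ grows at most linearly or at least exponentially, uniformly over all scales. For weighted jobs, it is possible exactly when $g(t)=\Theta(x^t)$ for some $x>1$, or $g$ grows so slowly that $g(\lceil t\,g(t)\rceil)=O(g(t))$. We give the corresponding characterizations for every fixed number of identical machines. We first analyze a naïve algorithm, then give one algorithm that is 35-competitive for all concave penalties at once on unweighted jobs and one machine, and then modify it for weights and multiple machines. Finally, we show that no other penalty has a constant ratio, even with randomization. One case of this lower bound uses a theorem of Lindermayr.

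## 1 Introduction

An operating system kernel receives jobs over time and decides which to run without knowing what will arrive next. Job $j$ has a release time $r_j$, a size $p_j$ and a weight $w_j$. If it completes at time $C_j$, its *flow time* is $F_j=C_j-r_j$. The kernel may preempt jobs, and it wants to minimize
$$\sum_j w_j\,g(F_j),$$
where the penalty $g$ describes how users experience delay. Tang, Sheriff and Wang [1] argue that exponential penalties suit interactive jobs, and they obtain a constant competitive ratio when every job has such a penalty.

This is unusual. Most guarantees for nonlinear penalties give the algorithm a faster machine than the optimum, and without that help even $g(t)=t^2$ has no constant ratio [4]. We ask what is special about exponentials, and which other penalties need no extra speed.

We answer this for every positive nondecreasing $g$ on the positive integers. Scaling $g$ does not change the problem, so we assume $g(1)\ge2$. In each of the following conditions, the constants $K,\alpha,d,x$ may depend on $g$.

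- **(Lin)** $g(t)\le K(t/s)\,g(s)$ for all $s\le t$.
- **(Sub)** For some $\alpha<1$, $g(t)\le K(t/s)^\alpha g(s)$ for all $s\le t$.
- **(Slow)** $g(\lceil t\,g(t)\rceil)\le Kg(t)$ for all $t$.
- **(Exp)** $g(t+d)\ge 2g(t)$ for all $t$.
- **(Pure)** $g(t)=\Theta(x^t)$ for some $x>1$.

**Theorem 1.** *Fix $g$ and the number $m$ of identical machines. In discrete time, with sizes known at release and with preemption and migration allowed, an $O(1)$-competitive unit-speed online algorithm exists if and only if $g$ satisfies the condition in this table.*

| | $m=1$ | $m\ge2$ |
|---|---|---|
| unit weights | (Lin) or (Exp) | (Sub) |
| arbitrary weights | (Slow) or (Pure) | (Slow) |

*The algorithms are deterministic, and their ratios do not depend on $m$. The lower bounds hold for randomized algorithms that know $g$, against an oblivious adversary.*

Thus linear and exponential growth, the two kinds studied in [1], are the two ends of the range that is impossible for unweighted jobs on one machine. Here are some examples, where "yes" means that a constant ratio is possible.

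| $g(t)$ for large $t$ | unit, $m=1$ | weighted, $m=1$ | unit, $m\ge2$ | weighted, $m\ge2$ |
|---|---|---|---|---|
| $\log t$, $e^{\sqrt{\ln t}}$ | yes | yes | yes | yes |
| $e^{(\ln t)^{0.51}}$, $\sqrt t$, $t^{0.99}$ | yes | no | yes | no |
| $t/\log t$, $t$ | yes | no | no | no |
| $t\log t$, $t^2$, $2^{t/\log t}$ | no | no | no | no |
| $2^t$ | yes | yes | no | no |
| $t2^t$, $2^{t^2}$ | yes | no | no | no |

## 2 Related Works

### 2.1 Scheduling Jobs with Linear and Exponential Penalties

Tang, Sheriff and Wang [1] allow each job a weighted linear or exponential penalty. When all jobs are exponential with a common base $x\ge2$, they give the ratio $(2x-1)/(x-1)$. Their bound for a mixture of the two kinds grows with the number of jobs, and they suggest multiple machines as further work. We use one penalty function for all jobs, but let it be arbitrary.

### 2.2 Online Scheduling with General Cost Functions

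Im, Moseley and Pruhs [2] show that Highest Density First has a constant ratio on one machine for every nondecreasing penalty at speed $2+\varepsilon$. For smooth concave penalties they show that speed $1+\varepsilon$ suffices. Angelopoulos, Lucarelli and Nguyen [3] improve the concave ratio to $(1+\varepsilon)/\varepsilon$, which is still unbounded as $\varepsilon\to0$. They also show that last-in-first-out is optimal for the fractional concave objective when all densities are equal. Our algorithms combine that order with geometric classes and a stack of started jobs, which are standard tools for flow time [7].

At unit speed, Shortest Remaining Processing Time (SRPT) is optimal for unweighted linear penalties on one machine [6]. Bansal and Pruhs [4] prove polynomial lower bounds for $g(t)=t^p$ with $p>1$ by setting a long job against streams of short ones. Our first two lower bounds start from that idea. For $0<p<1$ the offline problem is strongly NP-hard [5], and we know of no earlier constant ratio at unit speed.

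### 2.3 Weighted Flow Time Does Not Admit Constant-Competitive Algorithms

For linear penalties, Leonardi and Raz [10] rule out a constant ratio on $m\ge2$ machines. On one machine with weights, Bansal and Chan [8] rule it out for deterministic algorithms, and Lindermayr [9] does so for randomized ones. The following is the only external result that our proofs need. It is stated in continuous time, with real release times and sizes.

**Theorem 2** (Lindermayr [9, Theorem 3.4]). *For every $\rho\ge1$ there is a finitely supported distribution over pairs $(I,\theta)$, where $I$ is a weighted one-machine instance released before time $\theta$, with two properties.*

1. *The least weight that a schedule can leave unfinished at $\theta$ has expectation at most $1$.*
2. *For every deterministic online algorithm, the jobs with remaining size at least $1$ at $\theta$ have expected total weight at least $2\rho$.*

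## 3 Description & Analysis

Release times are nonnegative integers, sizes are positive integers, and weights are positive reals. Slot $t$ is the interval $[t-1,t]$. In each slot, at most $m$ distinct jobs receive one unit of work each. An algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathrm{OPT}$ on every finite instance. We write $p(A)$ and $w(A)$ for the total size and weight of a set of jobs $A$.

Job $j$ is *available* in slot $t$ if $r_j<t\le C_j$. It is *pending* at time $t$ if $r_j<t<C_j$, so a job pending at $t$ was available in slot $t$. A job is *started* once it has received work.

In Sections 3 and 4 we compare against an arbitrary *reference schedule* with flow times $F_j^*$. Given an integer $\tau\ge1$, a job is *young* at time $t$ if $t-\tau\le r_j<t$, and *old* if $r_j<t-\tau$. A job is young and pending at exactly $\min(F_j-1,\tau)$ times.

Our two main algorithms give each job an integer *class* $k_j$. Let $X_k(t)$ be the total size of the jobs of class at most $k$ that are young and pending at $t$ in the reference schedule. Then
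$$\sum_tX_k(t)\le\sum_{j:k_j\le k}p_j\min(F_j^*,\tau).\tag{1}$$
If $t-\tau\le s\le t$ and $A$ is a set of jobs of class at most $k$ released in $[s,t)$, then
$$p(A)-m(t-s)\le X_k(t),\tag{2}$$
because the reference schedule does at most $m(t-s)$ work on $A$ by time $t$. Sums over $t$ range over all integers. Every finitely supported function $f$ satisfies
$$\sum_t\big(f(t-\tau)-f(t)\big)^+=\sum_t\big(f(t)-f(t-\tau)\big)^+,\tag{3}$$
since the signed differences sum to zero.

### 3.1 Naïve Algorithm

The naïve algorithm of [1] runs the job whose current penalty is largest. We show that this rule handles both exponential entries of Theorem 1.

**Proposition 3.** *Let $m=1$. With unit weights and (Exp), first-in-first-out is $2d$-competitive. With arbitrary weights and $g(t)=x^t$, where $x>1$, running the job with the largest $w_jx^{-r_j}$ is $x/(x-1)$-competitive. The latter rule is therefore $O(1)$-competitive under (Pure).*

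*Proof.* Both rules use a fixed priority order in which a higher-priority job always has at least as large a current penalty $w_jg(t-r_j)$.

Suppose $j$ completes at time $t$. Let $s$ be minimal such that every slot of $(s,t]$ runs a job of priority at least that of $j$. These jobs were released at time $s$ or later, and their total size is at least $t-s$. So one of them, say $i$, is still available in slot $t$ in the reference schedule, and $w_jg(F_j)\le w_ig(t-r_i)$.

Completion times are distinct, so the algorithm's cost is at most $\sum_iw_i\sum_{u\le F_i^*}g(u)$. The inner sum is at most $2d\,g(F_i^*)$ under (Exp), and at most $\frac{x}{x-1}g(F_i^*)$ when $g(t)=x^t$. ∎

### 3.2 A Competitive Algorithm for Every Concave Penalty

Now let $m=1$ and let all weights be 1. SRPT fails for $g(t)=\sqrt t$. To see this, release $\sqrt P$ jobs of size $P$ at time 0, and release jobs of sizes $P+1,\dots,2P$ back to back from time 0. SRPT delays every job of the second group by $P^{3/2}$ and pays $\Omega(P^{7/4})$. Postponing the first group costs only $O(P^{3/2})$. We should therefore prefer new jobs among jobs of similar size, while still finishing jobs that are nearly done.

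**The algorithm.** Job $j$ has class $k_j=\lfloor\log_2p_j\rfloor$. When its remaining size is $q_j$, its *level* is
$$\min\big(k_j,\lceil\log_2(4q_j)\rceil\big).$$
Thus its level is at most $k$ exactly when $k_j\le k$ or $q_j\le2^{k-2}$. In each slot, run an available job of least level. Break ties first in favor of started jobs, and then in favor of later release times.

**Theorem 4.** *On one machine with unit weights, for every $\tau\ge1$ and every reference schedule,*
$$\sum_j\min(F_j,\tau)\le35\,\Phi,\qquad\text{where }\Phi=\sum_j\min(F_j^*,\tau).$$

On a finite range of positive integers, a nondecreasing concave function $[0,\infty)\to[0,\infty)$ is a nonnegative combination of the functions $\min(t,\tau)$. So the algorithm is 35-competitive for all such penalties at once. Under (Lin), the concave function $\hat g(t)=\inf_{s\ge1}g(s)(1+t/s)$ satisfies $g/K\le\hat g\le2g$, and the algorithm is $70K$-competitive for $g$.

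*Proof.* The level of an unstarted job equals its class. Levels never increase, and a job's level changes only when it runs. We use two consequences.

**(a)** If $j$ starts while a started job $i$ is unfinished, then $k_j$ is less than the level of $i$, and $i$ does not run again until $j$ finishes. So the started unfinished jobs have distinct classes and distinct levels, both decreasing in order of starting time.

**(b)** If every slot of $(s,t]$ runs a job of level at most $k$, then at most $2^{k-2}$ of these slots go to jobs of class greater than $k$. Indeed, such a job already has level at most $k$ at time $s$. It is then started and has remaining size at most $2^{k-2}$. By (a), there is at most one such job.

Let $\mathcal T$ be the set of times at which some young job is pending. Each job of size at least $\tau$ accounts for at most $\tau$ of these times. At any other $t\in\mathcal T$, a job of size less than $\tau$ is available in slot $t$, so the job run in that slot has remaining size less than $2\tau$. Job $j$ runs in at most $\min(p_j,2\tau)$ such slots. Hence
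$$|\mathcal T|\le3\Phi.\tag{4}$$

We now count the young pending jobs in two cases.

#### Case 1: Unstarted Jobs

Let $Q_k(t)$ be the remaining work of the pending jobs of class less than $k$. Define
$$W_k(t)=\max_{s\le t}\Big(p\{j:k_j<k,\ s\le r_j<t\}-(t-s)\Big).$$
Then
$$W_k(t)\le Q_k(t)\le W_k(t)+2^{k-3}.\tag{5}$$
The first inequality holds for every schedule. For the second, let $s\le t$ be the last time with $Q_k(s)=0$, and apply (b) with $k-1$ to $(s,t]$.

By (2), $W_k(t)-W_k(t-\tau)\le X_k(t)$; if the maximizing interval starts before $t-\tau$, split it there. So by (3), the quantity $D_k(t)=(W_k(t-\tau)-W_k(t))^+$ satisfies
$$\sum_tD_k(t)\le\sum_tX_k(t).\tag{6}$$

Fix $t$. Let $n_k$ be the number of young, pending, unstarted jobs of class $k$, and consider a class with $n_k\ge1$. Call a job *tracked* if it has class less than $k$, or has class $k$ and is young at $t$. Let $s_k$ be the last time in $[t-\tau,t]$ at which no tracked job is pending. If there is no such time, let $s_k=t-\tau$.

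A tracked job is available in every slot of $(s_k,t]$. The machine is therefore busy throughout, and by (b) it gives at most $2^{k-2}$ slots to classes above $k$. It starts no old job of class $k$ in this interval, since every tracked job would be preferred. So the slots given to old jobs of class $k$ all go to a single job, by (a). Let $f_k<2^{k+1}$ be their number.

The remaining work of pending tracked jobs is at most $Q_k(t-\tau)$ at time $s_k$, and at least $Q_k(t)+2^kn_k$ at time $t$. Conservation of work, (2) and (5) give
$$
\begin{aligned}
2^kn_k&\le X_k(t)+Q_k(t-\tau)-Q_k(t)+2^{k-2}+f_k\\
&\le X_k(t)+D_k(t)+3\cdot2^{k-3}+f_k .
\end{aligned}\tag{7}
$$

We claim that $f_k>2^{k-3}$ for at most one class $k$. If $f_k>2^{k-3}$, the old job has level $k$ in the first of these slots, say $u$. Then no job of class less than $k$ is available in slot $u$. For each $k'<k$, it follows that $s_{k'}\ge u$ and that all old jobs of class $k'$ have finished by $u$. Hence $f_{k'}=0$, which proves the claim.

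For that one class, (7) gives $n_k\le2^{-k}(X_k(t)+D_k(t))+3$. For every other class it gives $n_k\le2^{-k}(X_k(t)+D_k(t))+\frac12$, and since $n_k\ge1$,
$$n_k\le2^{1-k}\big(X_k(t)+D_k(t)\big).$$
Sum over $k$ and $t$, using (1), (6) and $\sum_{k\ge k_j}2^{-k}p_j<4$. The total for this case is at most $16\Phi+3|\mathcal T|$.

#### Case 2: Started Jobs

Let $j_1,\dots,j_n$ be the young, pending, started jobs at time $t$, in order of starting time. Let $\ell_1>\dots>\ell_n$ be their levels. Let $Y$ be the set of young jobs pending at $t$ in the reference schedule.

Fix $i<n$, and let $u\le t$ be the last slot in which $j_i$ ran. Every job available in slot $u$ had level at least $\ell_i$. Every slot of $(u,t]$ runs a job of level less than $\ell_i$, by (a) and the tie rule. So the jobs run in $(u,t]$ were released in $[u,t)$ and have class less than $\ell_i$. They are all young.

These jobs include $j_{i+1}$, whose remaining size exceeds $2^{\ell_{i+1}-3}$. Their total size thus exceeds $t-u+2^{\ell_{i+1}-3}$. By (2), the jobs of $Y$ with class less than $\ell_i$ have total size more than $2^{\ell_{i+1}-3}$. Since $p_j<2^{k_j+1}$,
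$$\sum_{j\in Y:\,k_j<\ell_i}\min\big(1,2^{k_j+4-\ell_{i+1}}\big)\ge1 .$$

Sum this over $i<n$. For a fixed $j$, at most one index has $\ell_{i+1}\le k_j<\ell_i$. The other indices contribute at most $\sum_{a\ge1}\min(1,2^{4-a})=5$. Hence $n\le1+6|Y|$, and the total for this case over all times is at most $|\mathcal T|+6\Phi$.

The two cases and (4) give $\sum_j\min(F_j-1,\tau)\le22\Phi+4|\mathcal T|\le34\Phi$. The number of jobs is at most $\Phi$, which proves the theorem. ∎

## 4 A Modification for Weights and Multiple Machines

We now drop the levels and define classes by density:
$$k_j=\lfloor\log_2(p_j/w_j)\rfloor,\qquad\text{so that}\qquad w_j\le2^{-k_j}p_j<2w_j .$$
Order the available jobs by increasing class. Within a class, put started jobs first, and then prefer later release times. Run the first $m$ jobs, or all of them if there are fewer.

When a job starts, every started unfinished job of its class runs in the same slot. So each class has at most $m$ started unfinished jobs.

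**Lemma 5.** *For every $m$, every instance $I$ and all integers $\sigma,\tau\ge1$,*
$$w\{j:F_j>\tau\}\le17\,w\{j:F_j^*>\sigma\}+24\,\frac\sigma\tau\,w(I).\tag{8}$$
*With unit weights, for every $0<\beta<1$ there is a constant $C_\beta$, depending only on $\beta$, such that*
$$|\{j:F_j>\tau\}|\le C_\beta\sum_j\min\big(1,(F_j^*/\tau)^\beta\big).\tag{9}$$

*Proof.* Call a job *small* if $p_j\le\sigma$, and *large* otherwise. Fix a class $k$, and let $\sigma_k$ be an upper bound on the sizes of small jobs of class at most $k$. Define:

- $a(t)$, the number of jobs of class at most $k$ run in slot $t$;
- $b(t)$, the work done on large jobs of class at most $k$ during $(t-\tau,t]$;
- $Q(t)$, the remaining work of small pending jobs of class less than $k$;
- $U(t)$, the total size of small, young, pending jobs of class $k$.

We first show that
$$Q(t)-Q(t-\tau)\le X_k(t)+b(t)+\sigma_ka(t).\tag{10}$$
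Call a slot *full* if it runs $m$ jobs of class less than $k$. A slot $u$ that is not full runs all available jobs of those classes, so $Q(u)\le\sigma_ka(u)$. This proves (10) if slot $t$ is not full.

Otherwise $a(t)=m$. Let $s$ be the last slot of $(t-\tau,t]$ that is not full, or $s=t-\tau$ if there is none. Then $Q(s)\le Q(t-\tau)+m\sigma_k$. During $(s,t]$, small jobs of class less than $k$ receive at least $m(t-s)-b(t)$ work. Now (2) gives (10).

Next we show that
$$U(t)\le\big(Q(t-\tau)-Q(t)\big)^++X_k(t)+b(t)+3\sigma_ka(t).\tag{11}$$
If $a(t)<m$, every job counted in $U(t)$ ran in slot $t$, and (11) follows. So suppose $a(t)=m$.

Call a small job *tracked* if it has class less than $k$, or has class $k$ and is young at $t$. Let $M(u)$ be the remaining work of tracked jobs pending at $u$. Let $s$ be the last slot of $(t-\tau,t]$ in which some machine idles, runs a class above $k$, or starts an old job of class $k$. Such a slot runs every available tracked job. If there is no such slot, let $s=t-\tau$. Either way,
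$$M(s)\le Q(t-\tau)+m\sigma_k .$$
During $(s,t]$ all machines are busy. The only untracked jobs that run are large jobs of class at most $k$ and at most $m$ small old jobs of class $k$ that were already started. So by (2),
$$M(t)\le M(s)+X_k(t)+b(t)+m\sigma_k .$$
At most $m$ of the jobs counted in $U(t)$ are started, so $M(t)\ge Q(t)+U(t)-m\sigma_k$. This proves (11).

Sum (11) over $t$ and apply (3) and (10):
$$\sum_tU(t)\le\sum_t\big(2X_k(t)+2b(t)+4\sigma_ka(t)\big).$$
A small job of class $k$ with $F_j>\tau$ contributes $\tau p_j\ge\tau2^kw_j$ to the left side. By (1), such jobs have total weight at most
$$\sum_{j:k_j\le k}2^{-k}p_j\Big(2\min(1,F_j^*/\tau)+2\cdot\mathbf 1[p_j>\sigma]+4\sigma_k/\tau\Big).\tag{12}$$

For (8), take $\sigma_k=\sigma$. Sum (12) over $k$ using $\sum_{k\ge k_j}2^{-k}p_j<4w_j$, and add the weight of the large jobs. Then use $p_j\le F_j^*$ and $\min(1,F_j^*/\tau)\le\mathbf 1[F_j^*>\sigma]+\sigma/\tau$.

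For (9), take $\sigma=\tau$ and $\sigma_k=2^{k+1}$. Only classes with $2^k\le\tau$ contain small jobs. Summing over those classes and adding the large jobs gives
$$|\{j:F_j>\tau\}|\le17\sum_j\min(1,F_j^*/\tau)+8\sum_{j:p_j<2\tau}\frac{p_j}\tau\log_2\frac{4\tau}{p_j}.$$
This implies (9), since $y\log_2(4/y)=O_\beta(\min(1,y^\beta))$ for $0<y<2$. ∎

**Theorem 6.** *For every $m$, this algorithm is $24K^3$-competitive with arbitrary weights under (Slow). With unit weights under (Sub), its ratio is bounded in terms of $K$ and $\alpha$.*

*Proof.* Assume (Slow), and let $g(1)\le\lambda<\sup g$. Let $\sigma$ be the largest integer with $g(\sigma)\le\lambda$. Put
$$t_0=\sigma+1,\qquad t_1=\lceil t_0g(t_0)\rceil,\qquad\tau=\lceil t_1g(t_1)\rceil .$$
Since $t_0\le\sigma g(\sigma)$, we have $\lambda<g(t_0)\le K\lambda$. Hence $\tau\ge\sigma\lambda^2$ and $g(\tau)\le K^3\lambda$. By (8),
$$w\{j:g(F_j)>K^3\lambda\}\le17\,w\{j:g(F_j^*)>\lambda\}+24\,w(I)/\lambda^2 .$$
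For $\lambda\ge\sup g$ the left side is zero. Integrating over $\lambda$ bounds the cost by
$$K^3\big(g(1)w(I)+17\,\mathrm{OPT}+12\,w(I)\big)\le24K^3\,\mathrm{OPT}.$$

Now assume (Sub) and unit weights, and fix $\alpha<\beta<1$. The cost equals
$$|I|\,g(1)+\sum_{\tau\ge1}\big(g(\tau+1)-g(\tau)\big)\,|\{j:F_j>\tau\}| .$$
Apply (9). For a job with $F_j^*=f$, group the values $\tau\ge f$ into the ranges $[2^if,2^{i+1}f)$. Up to a factor $O(C_\beta)$, this job contributes at most
$$g(f)+\sum_{i\ge0}2^{-i\beta}g(2^{i+1}f)\le g(f)\Big(1+2K\sum_{i\ge0}2^{-i(\beta-\alpha)}\Big)=O(g(f)).\qquad∎$$

This proves every upper bound in Theorem 1.

## 5 Lower Bounds for All Other Penalties

Fix $m$ and suppose that a randomized algorithm is $c$-competitive. Hidden constants may depend on $g$, $m$ and $c$. Write $h(t)=g(t)/t$.

We use two facts repeatedly. An event that forces cost above $2c\cdot\mathrm{OPT}$ has probability at most $1/2$. Also, adding jobs released at time $\theta$ or later does not change the algorithm's schedule up to $\theta$.

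A *stream of size $p$ on $[a,b)$* releases $m$ jobs of size $p$ at each of the times $a,a+p,\dots,b-p$. It can be served on arrival, but this occupies every machine. So if other jobs receive $v$ work during $[a,t]$, where $t\le b$, then at least $v$ work of the stream is pending at $t$.

Call $g$ *doubling* if $g(2t)=O(g(t))$. We consider five cases.

1. If $g$ is doubling, it satisfies (Lin).
2. If $g$ is not doubling, it satisfies (Exp).
3. If $m\ge2$, then (Exp) is impossible.
4. With weights and $m=1$, (Exp) implies (Pure).
5. If $m\ge2$, then (Lin) implies (Sub). With weights and any $m$, (Lin) implies (Slow).

Only the statements that mention weights use nonunit weights. Together, the five cases give all the lower bounds in Theorem 1.

Cases 1 and 2 begin with the same instance. Let $N\le P\le T$ be powers of two. Release $m$ long jobs of size $P$ at time 0, and a stream of size $P/N$ on $[0,T)$. First-in-first-out gives every job flow time at most $2P$, so $\mathrm{OPT}\le2m(TN/P)\,g(2P)$. Suppose that
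$$(TN/P)\,g(2P)=O(g(T)/N).\tag{13}$$
For large $N$, the algorithm must then finish all long jobs by time $T$ with probability at least $1/2$. Call this event $\mathcal B$. On $\mathcal B$, at least $mP$ work of the stream is pending at $T$.

#### Case 1: Doubling but Not Linear

Suppose $g$ is doubling and (Lin) fails. Changing $t$ by a bounded factor changes $h(t)$ by a bounded factor. So there are powers of two $s<T$ with $h(T)/h(s)$ arbitrarily large.

Fix a large power of two $N$. Let $P$ be the largest power of two in $[s,T]$ with $h(P)\le h(T)/N^2$. By maximality and doubling,
$$h(u)=\Omega(h(T)/N^2)\qquad\text{for }P/8\le u\le T.\tag{14}$$
In particular, $h(P)/h(s)$ is unbounded as $h(T)/h(s)$ grows. By doubling, so is $P/s$, and we may assume $P/s\ge N^3$. Condition (13) holds because $(TN/P)g(2P)=O(TN\,h(P))$.

Add a second stream, of size $s$, on $[T,2T)$. Serving both streams on arrival and the long jobs last gives
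$$\mathrm{OPT}\le m\big(g(3T)+T\,h(P/N)+T\,h(s)\big)=O(g(T)),$$
where we used $h(P/N)\le Nh(P)$.

Assume $\mathcal B$. If at least $mP/2$ work of the first stream is pending at time $3T/2$, then at least $N/2$ jobs have flow time at least $T/2$. The cost is then $\Omega(Ng(T))$.

Otherwise, the first stream receives at least $mP/2$ work during $[T,3T/2]$. So at least $mP/(2s)$ jobs of the second stream are pending at each time in $(3T/2,2T]$. Over that stream,
$$\sum_j\min(F_j,T)\ge\frac{mPT}{4s}.$$
The stream has $mT/s$ jobs, so those with $F_j<P/8$ contribute at most half of this lower bound. By (14), the others cost
$$\Omega\Big(\frac{PT}{s}\cdot\frac{h(T)}{N^2}\Big)=\Omega(Ng(T)).$$
The ratio is therefore $\Omega(N)$, a contradiction for large $N$. ∎

#### Case 2: Neither Doubling nor Exponential

Suppose $g$ is not doubling and (Exp) fails. Fix a large power of two $R$, and let $N=R^6$. There is a power of two $P\ge N$ with $g(4P)\ge N^2g(2P)$. Put $T=4P$ and $p=P/N$. Then (13) holds.

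We look for a point $y$ before which $g$ rises quickly and just after which it does not rise too quickly. Since (Exp) fails for $d=9P$, there is $y_0>4P$ with $g(y_0+5P)<2g(y_0)$. Let $y\in\{1,\dots,y_0\}$ maximize $g(y)R^{-y/P}$. Then
$$g(z)\le2g(y)R^{(z-y)/P}\qquad\text{for }1\le z\le y+5P.\tag{15}$$
For $z\le y_0$ this follows from maximality. For $z>y_0$, use $g(z)\le2g(y_0)$ first. Maximality also gives $g(4P)\le R^4g(y)$, so $g(y)>g(2P)$ and $y>2P$.

Let $n=\lceil(y-P/2)/p\rceil$, so that $y-P/2\le np\le y-P/4$. Add a batch of $mn$ jobs of size $p$ at time $T$. One schedule serves the stream on arrival, then the batch, and then the long jobs. By (15) and $\sum_{i\ge0}R^{-i/N}\le2N$,
$$
\begin{aligned}
\mathrm{OPT}&\le m\Big(4Ng(p)+\sum_{i=1}^ng(ip)+g(np+5P)\Big)\\
&\le2m\,g(y)\big(4N/R+2NR^{-1/4}+R^5\big)=O\big(NR^{-1/4}g(y)\big).
\end{aligned}
$$

On $\mathcal B$, once the batch arrives the algorithm has at least $m(P+np)\ge m(y+P/2)$ work, all in jobs of size $p$. At least $mP/2$ of it remains at time $T+y$. So at least $N/2$ jobs have flow time above $y$. The ratio is $\Omega(R^{1/4})$, a contradiction for large $R$. ∎

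#### Case 3: Exponential on Multiple Machines

Assume (Exp) and $m\ge2$. Fix $N>2c(2m+1)$, and choose $\Delta$ with $g(t+\Delta)\ge Ng(t)$ for all $t$. Put $P=2m\Delta$.

Release $m$ jobs of size $3P$ at time 0, and a job $J$ of size $2P$ at time $2P$. Running $J$ last gives $\mathrm{OPT}\le(m+1)g(3P)$. If $J$ receives more than $m\Delta$ work by time $3P$, another job finishes after $3P+\Delta$ and costs at least $Ng(3P)$. So with probability at least $1/2$, $J$ receives at most $m\Delta=P/2$ work by time $3P$. It then has at least $m\Delta$ work left at time $4P$.

Add $m$ jobs of size $4P$ at time $4P$. On the same event, some job finishes at time $8P+\Delta$ or later and costs at least $Ng(4P)$.

An offline schedule can run $J$ during $[2P,4P]$ and finish the displaced job on another machine during $[3P,4P]$. So $\mathrm{OPT}\le(2m+1)g(4P)$, which contradicts the choice of $N$. ∎

#### Case 4: Exponential with Weights

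Assume (Exp) and $m=1$. Fix $N>6c$, and choose $\Delta$ with $g(t+\Delta)\ge Ng(t)$ for all $t$. Let $r,z\ge1$ be arbitrary integers.

Release a job of size $r+2\Delta$ at time 0 and a job of size $2\Delta$ at time $r$. Their total size is $Z=r+4\Delta$. Either job can be finished at $Z-2\Delta$, with the other finishing at $Z$. Name them $i$ and $j$ in either order, and set
$$w_i=\frac1{g(Z-2\Delta-r_i)},\qquad w_j=\frac1{g(Z-r_j)} .$$
Then $\mathrm{OPT}\le2$, while leaving $i$ unfinished at $Z-\Delta$ costs at least $N$. So with probability at least $1/2$, job $i$ is finished by $Z-\Delta$, and $j$ then has at least $\Delta$ work left.

Put $\Gamma=w_i\,g(Z+z-r_i)\ge1$. At time $Z-\Delta$, add a job of size $z$ and weight $\Gamma/g(z)$. Finishing $j$ first, serving the new job on arrival and finishing $i$ last costs at most $3\Gamma$.

On the event above, either $j$ or the new job finishes at time $Z+z$ or later. Hence
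$$\tfrac12\min\big(N\Gamma,\ w_j\,g(Z+z-r_j)\big)\le3c\,\Gamma .$$
Since $N>6c$, we get $w_j\,g(Z+z-r_j)\le6c\,\Gamma$. The two ways of naming the jobs give
$$\frac{g(r+z+4\Delta)}{g(r+4\Delta)}\le6c\,\frac{g(z+4\Delta)}{g(2\Delta)},\qquad
\frac{g(z+4\Delta)}{g(4\Delta)}\le6c\,\frac{g(r+z+4\Delta)}{g(r+2\Delta)} .$$

The first inequality with $z=1$ shows that $g(t+1)=O(g(t))$. Shifting an argument by a constant therefore changes $g$ by a bounded factor, and the two inequalities say that $g(r+z)=\Theta(g(r)g(z))$.

We finish with Hyers' argument [11]. The function $f=\ln g$ satisfies $|f(r+z)-f(r)-f(z)|\le C$ for a constant $C$. So $2^{-n}f(2^nt)$ changes by at most $C2^{-n-1}$ when $n$ increases by one. Its limit is additive in $t$ and lies within $C$ of $f(t)$. Thus $g(t)=\Theta(x^t)$ for some $x$, and (Exp) forces $x>1$. ∎

#### Case 5: At Most Linear

Assume (Lin). We first force the algorithm to hold a large backlog, and then make it keep that backlog. For a scale $S$ and a time $\theta$, measure the backlog by
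$$\Psi=\sum_jw_j\min(1,q_j/S),$$
where $q_j$ is the remaining size at $\theta$ in the algorithm's schedule.

**Lemma 7.** *For every $m$ and every integer $\rho\ge1$, there are integers $H,S_0$ with the following property. For every integer $S\ge S_0$ and every randomized online algorithm, there is a finitely supported distribution over pairs $(I,\theta)$ such that:*

- *$I$ is released before $\theta$, $w(I)\le H$, and $\theta+p(I)\le HS$;*
- *the least weight that can be left unfinished at $\theta$ has expectation at most $1$;*
- *$\mathbb E[\Psi]\ge\rho$.*

*For $m\ge2$, we can take $S_0=1$ and unit weights.*

*Proof.* Let $m=1$. Take the distribution of Theorem 2, and replace $r_j$, $p_j$ and $\theta$ by $\lceil Sr_j\rceil$, $\lfloor Sp_j\rfloor-1$ and $\lfloor S\theta\rfloor$. The support is finite, so the first property holds for a suitable $H$ and all large $S$.

Consider a set of jobs that could originally be finished by $\theta$, and run its rounded jobs without unnecessary idling. Let $A$ be the jobs of the last busy period, and let $r$ be their earliest original release time. Their original sizes satisfy $r+p(A)\le\theta$. So the period ends at an integer time at most $(Sr+1)+(Sp(A)-1)\le S\theta$. This gives the second property.

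Fix the algorithm's random choices. Running at time $t$ whatever it runs at time $St$ is a deterministic online rule for the original instance. A job with remaining size at least 1 at $\theta$ under this rule has $q_j\ge S-2\ge S/2$ in the rounded instance. Theorem 2 now gives the third property.

For $m\ge2$ we use phases of decreasing length, following Leonardi and Raz [10]. Measure time and work in units of $S$. Put $n=2\rho$, and define
$$P_i=2\rho+1+m\sum_{l>i}P_l\qquad(i=n,n-1,\dots,1).$$
Phase $i$ starts at $t_i=m\sum_{l<i}P_l$. It releases a long job of size $mP_i$ at time $t_i$, and a stream of size 1 on $[t_i,\theta_i)$, where $\theta_i=t_i+(m-1)P_i$. Let $I_i$ consist of the first $i$ phases. We show that one of the pairs $(I_i,\theta_i)$ works.

A phase can be finished before the next one starts by running its long job on one machine and its stream on the others. Do this in the phases before $i$, and serve stream $i$ on arrival. Only one job is then unfinished at $\theta_i$.

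Suppose that $\mathbb E[\Psi]<\rho$ for every pair. Let $v_i$ be the work that the algorithm gives long job $i$ by time $\theta_i$. At least $v_i$ work of stream $i$ is then pending, so $\Psi\ge v_i$ at $\theta_i$. Hence $v_i\le2\rho$ with probability at least $1/2$. In that event, the remaining size of long job $i$ at $\theta_n$ is at least
$$mP_i-2\rho-\Big(P_i+m\sum_{l>i}P_l\Big)\ge1 .$$
So $\mathbb E[\Psi]\ge n/2=\rho$ for the last pair, a contradiction. ∎

Fix an integer $\rho>2Kc(2K+2m+1)$ and apply the lemma at a scale $S$ to be chosen. Let $T\ge HS$ be even, and let $p$ divide $T$. Let $\bar w$ bound all weights: take $\bar w=1$ if $m\ge2$, and $\bar w=H$ otherwise. Add a stream of size $p$ on $[\theta,\theta+T)$ whose jobs have weight $p\bar w/S$.

Suppose the algorithm gives $v$ work to $I$ during $[\theta,\theta+T/2]$. Jobs of $I$ with total weight at least $\Psi-v\bar w/S$ are still unfinished at the end of this interval. Stream jobs with total weight at least $v\bar w/S$ are pending at each of the next $T/2$ times. Therefore
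$$\sum_jw_j\min(F_j,T)\ge\Psi T/2 .$$
By (Lin), $g(F)\ge\min(F,T)\,g(T)/(KT)$. So the algorithm's expected cost is at least $\rho\,g(T)/(2K)$.

An offline schedule leaves the least possible weight unfinished at $\theta$, serves the stream on arrival, and then finishes $I$. Its expected cost is at most
$$H\,g(HS)+g(2T)+m\bar w\,T g(p)/S .$$
Applying (Lin) to the first two terms, $c$-competitiveness implies
$$\rho\le2Kc\left(2K+KH^2\,\frac{g(S)}{g(T)}+m\bar w\,\frac{T\,g(p)}{S\,g(T)}\right).\tag{16}$$

**Subcase 1: $m\ge2$ and (Sub) fails.** If some integer $R\ge2$ satisfied $h(RS)\le h(S)/2$ for all $S$, then iterating and using (Lin) would give $h(t)\le2K(t/s)^{-1/\log_2R}h(s)$ for all $s\le t$. This is (Sub). So for every even $R\ge H$ there is an $S$ with $h(RS)>h(S)/2$.

Take $T=RS$ and $p=S$. All weights are then 1. We have $g(S)/g(T)<2/R$, and the last term inside the parentheses of (16) is less than $2m$. For large $R$, this contradicts the choice of $\rho$.

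**Subcase 2: weights are allowed and (Slow) fails.** Take $T=2\lceil Sg(S)\rceil$ and $p=1$. Along some sequence $S\to\infty$, we have $g(S)/g(T)\to0$. In particular $g$ is unbounded, so eventually $S\ge S_0$ and $T\ge HS$. Since $T/S\le3g(S)$, the last two terms inside the parentheses of (16) tend to zero. This again contradicts the choice of $\rho$. ∎

This completes the proof of Theorem 1.

## 6 Conclusion & Further Research

We classified the positive nondecreasing penalties that have a constant competitive ratio at unit speed in discrete time, with or without weights and on any fixed number of identical machines. Randomization never changes the answer. The constant ratio for exponentials in [1] is an isolated phenomenon: with weights, it is lost when $x^t$ becomes $tx^t$, and it is also lost when a second machine is added. On the other side, every concave penalty has a constant ratio for unweighted jobs on one machine, and every power $t^\alpha$ with $0<\alpha<1$ has one for unweighted jobs on any number of machines.

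Our lower bounds show that the ratio is unbounded, but they do not determine how fast it grows. The theorem also leaves open penalties that are zero for small delays, families of penalties that vary between jobs, and schedulers that do not know job sizes.
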